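# AN ANALYSIS OF ONE-PASS HEURISTICS FOR SUBMODULAR PARTITIONING INTO IDENTICAL BOXES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a nondecreasing submodular function on the subsets of a finite set $E$, with $f(\emptyset)=0$. We study the problem of partitioning $E$ among $m\ge2$ boxes to maximize $\sum_i f(S_i)$, when each element must be placed before the next one is revealed. Fisher, Nemhauser and Wolsey proved that the locally greedy heuristic obtains at least $m/(2m-1)$ times the optimal value. We show that, for every $m$, no deterministic heuristic guarantees more, whatever its running time. The best randomized guarantee is exactly $1-(1-1/m)^m$.

We also determine the best deterministic guarantee in two special cases. For location functions it is the value of a stopping problem for the coupon collector. For matroid rank functions it is $1-(1-1/m)^m$. In the matroid case, settling the ties of the locally greedy heuristic at random gives a guarantee that tends to $e/(e+1)\approx0.731$ as $m\to\infty$. For large $m$ this improves the ratio $1-1/e$ known for online matroid coloring.

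*Key words:* Heuristics, Greedy Algorithm, Online Algorithms, Matroid Partition, Optimal Stopping, Submodular Set Functions

## 1. Introduction

Let $E=\{1,\dots,n\}$, let $M=\{1,\dots,m\}$ with $m\ge2$, and let $f$ be a real-valued function on the subsets of $E$ with $f(\emptyset)=0$. Write $\rho_j(S)=f(S\cup\{j\})-f(S)$. The function is *nondecreasing and submodular* if every $\rho_j$ is nonnegative and nonincreasing on the subsets of $E-\{j\}$. For such a function, the problem of $m$ identical boxes is

$$Z=\max\Big\{\sum_{i\in M}f(S_i):\ (S_1,\dots,S_m)\text{ a partition of }E\Big\}.\tag{1.1}$$

Fisher, Nemhauser and Wolsey [7] introduced the box model with two applications that will concern us. In the matroid partition problem, $f$ is the rank function of a matroid. In the multiproduct location problem, $f$ is a *location function*, that is, $f(S)=\sum_k\max_{j\in S}c_{kj}$ with $c_{kj}\ge0$.

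Call a heuristic *one-pass* if it places the elements irrevocably in the order $1,\dots,n$, and when placing $t$ knows only $n$, $m$ and the values of $f$ on the subsets of $\{1,\dots,t\}$. Its computation is not limited. Let $Z^H$ be the value obtained by heuristic $H$. The *guarantee* of $H$ on a class of functions is the infimum of $\mathbb E Z^H/Z$ over the instances of the class with $Z>0$. The instance is fixed before any random choices are made.

The locally greedy heuristic is one-pass, and its guarantee for (1.1) is $m/(2m-1)$ [7, Theorem 4.2]. We ask whether another deterministic one-pass heuristic could make better use of the fact that the boxes are identical. There are two reasons to expect so. Put

$$q=1-1/m,\qquad \alpha_m=1-q^m .$$

First, placing the elements at random guarantees $\alpha_m$ without evaluating $f$ at all (see Vondrák [15]), and one might hope to derandomize this rule. Second, the worst case example in [7] is a matroid partition problem in which ties are settled badly. Settling them by smallest index guarantees $\alpha_m$ on every matroid.

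Earlier negative results do not answer the question. For boxes with different functions, Dobzinski and Schapira [3] attain $m/(2m-1)$ by randomization, and Kapralov, Post and Vondrák [9] show that no polynomial-time online algorithm guarantees a constant above $1/2$ for all $m$ unless NP = RP. No such bound can hold for randomized heuristics with identical boxes. For identical boxes, improving on $\alpha_m$ requires exponentially many evaluations [13], and improving on $1-1/e$ is NP-hard for location functions [11]. These results concern computation, and they do not separate deterministic from randomized heuristics.

In Section 2 we show that the answer is no. For every $m$, every $\eta>0$ and every deterministic one-pass heuristic there is an instance with

$$\frac{\text{value of heuristic solution}}{\text{optimal value}}\le\frac m{2m-1}+\eta .$$

This remains true if any fixed number of heuristics are run and the best solution is kept.

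Section 3 treats matroid rank functions. Here (1.1) is the online matroid coloring problem of Hathcock, Jin, Patton, Sarkar and Zlatin [8], whose ratio $1-1/e$ is the best that we know of for large $m$. Their algorithm ranks the boxes once at random, which for identical boxes amounts to settling ties by smallest index. We prove that this rule is the best deterministic one. We then show that settling each tie independently at random gives

$$\frac{\text{expected value of locally greedy solution}}{\text{optimal value}}\ge\gamma_m=\frac{1-\sqrt{\ln(em)/(2m)}}{1+q^m}.$$

This exceeds $\alpha_m$ for $m\ge200$. Its limit $e/(e+1)$ is exact for this heuristic.

Section 4 treats location functions. Abrams, Goel and Plotkin [1] obtain $1-1/e$ deterministically for coverage functions, but their rule uses information about elements not yet placed. We show that the best deterministic one-pass guarantee is a stopping constant $\beta_m$, which equals $\alpha_m$ exactly when $m\le3$ and tends to $1-1/e$. The same construction shows that no randomized one-pass heuristic improves on $\alpha_m$. The best guarantees are therefore as follows.

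| Class of functions | Deterministic | Randomized |
|---|---|---|
| nondecreasing submodular | $m/(2m-1)$ | $\alpha_m$ |
| location | $\beta_m$ | $\alpha_m$ |
| matroid rank | $\alpha_m$ | at least $\max\{\alpha_m,\gamma_m\}$ |

Two known facts are used below. We include a proof of the first in the form that we need.

**Proposition 1.1** (see [15]). *If the elements are placed independently and uniformly at random, the expected value is at least $\alpha_mZ$.*

**Proof.** Let $(T_1,\dots,T_m)$ be optimal and let $R$ be the content of one box. If $g$ is submodular and $A(p)$ contains each element of $A$ independently with probability $p$, then $\mathbb E g(A(p))\ge(1-p)g(\emptyset)+pg(A)$ [6]. Applying this to $T_1,\dots,T_m$ in turn gives $\mathbb Ef(R)\ge\mathbb Ef(\bigcup_{j\in J}T_j)$, where $J$ contains each index independently with probability $1/m$. The set $J$ is nonempty with probability $\alpha_m$, and then a random member of $J$ is uniform on $M$. Hence $\mathbb Ef(R)\ge\alpha_mZ/m$. ∎

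**Proposition 1.2** [12]. *Suppose $Y$ is a function of $k$ independent random variables, and changing any one of them changes $Y$ by at most $1$. Then $\mathbb E\exp(s(Y-\mathbb EY))\le\exp(s^2k/8)$ for all real $s$.*

## 2. The locally greedy heuristic

We recall the heuristic of [7] and then show that its guarantee cannot be improved deterministically.

*The locally greedy heuristic for problem (1.1)*

*Initialization.* All boxes $S_i$ are empty.

*Iteration $t$ $(t=1,\dots,n)$.* Add $t$ to a box $i$ for which $\rho_t(S_i)$ is largest.

Our examples present the elements in stages. After a stage has been placed, we divide it into groups, nearly all of which lie within a single box. Later elements then make the members of a group largely redundant with one another, while an optimal solution spreads each group over all the boxes. The groups must have no effect on $f$ until their stage is over. The next two propositions provide the groups and the function.

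**Proposition 2.1.** *Let $B$ have $kw$ elements, and let $L$ partitions of $B$ into $m$ boxes be given. Then $B$ can be divided into $k$ groups of size $w$ so that every box $S$ of every given partition meets at most $|S|/w+m^L$ groups.*

**Proof.** The common refinement of the partitions has at most $m^L$ cells. Form as many groups as possible inside each cell. Fewer than $wm^L$ elements remain, and they form fewer than $m^L$ further groups. A group of the first kind that meets $S$ is contained in $S$. ∎

**Proposition 2.2.** *Let $r$ be the rank function of a matroid on a nonempty set $B$, let $\nu(A)=|A|-r(A)$, and let $D\ge|B|$. Let $g$ be nondecreasing and submodular on a set $B'$ disjoint from $B$, with $g(\emptyset)=0$ and $g\le1$. Then*

$$f(A\cup A')=\frac{|A|+\big(D-r(B)-\nu(A)\big)\,g(A')}{D},\qquad A\subseteq B,\ A'\subseteq B',$$

*is nondecreasing and submodular, with $f(\emptyset)=0$ and $f\le1$.*

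**Proof.** The coefficient $c(A)=D-r(B)-\nu(A)$ is nonincreasing in $A$ and is at least $D-|B|\ge0$. For $j\in B'-A'$,

$$D\rho_j(A\cup A')=c(A)\,[g(A'\cup\{j\})-g(A')],$$

which is a product of nonnegative nonincreasing functions. For $j\in B-A$,

$$D\rho_j(A\cup A')=1-[\nu(A\cup\{j\})-\nu(A)]\,g(A').$$

Both factors of the subtracted term are nondecreasing and lie in $[0,1]$. So $\rho_j$ is again nonnegative and nonincreasing. Finally, $Df\le|A|+c(A)=D-r(B)+r(A)\le D$. ∎

**Theorem 2.1.** *Let $m\ge2$ and $\eta>0$, and let $H_1,\dots,H_L$ be deterministic one-pass heuristics. There is an instance of (1.1) on which each of them has*

$$\frac{Z^H}{Z}\le\frac m{2m-1}+\eta .$$

**Proof.** Choose $0<\varepsilon\le1/m$ and integers $N$ and $k>m^L$. Put $D=k/\varepsilon$ and $\delta=m^L/k$. The elements arrive in stages $B_1,\dots,B_N$ of size $mk$, and each stage will be divided into $k$ groups of size $m$. Let $r_t(A)$ be the number of groups of $B_t$ met by $A$, which is the rank function of a partition matroid. Put $\nu_t(A)=|A\cap B_t|-r_t(A)$ and

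$$f(A)=\sum_{t=1}^N\frac{|A\cap B_t|}{D}\prod_{s<t}\Big(1-\varepsilon-\frac{\nu_s(A)}D\Big).\tag{2.1}$$

This function is obtained from the zero function by applying Proposition 2.2 to $B_N,B_{N-1},\dots,B_1$. It is therefore nondecreasing and submodular for every choice of the groups.

On subsets of $B_1\cup\dots\cup B_t$, formula (2.1) involves only the groups of $B_1,\dots,B_{t-1}$. We may thus run all $L$ heuristics through stage $t$ and then choose the groups of $B_t$ by Proposition 2.1. The heuristics make the same decisions on the completed instance.

A partition that puts one element of each group in each box has $\nu_t=0$ throughout. Hence

$$Z\ge m\sum_{t=1}^N\varepsilon(1-\varepsilon)^{t-1}=m\,[1-(1-\varepsilon)^N].\tag{2.2}$$

Now let $(S_1,\dots,S_m)$ be the solution of one of the heuristics. Put $x_{it}=|S_i\cap B_t|/D$ and $X_{it}=\sum_{s\le t}x_{is}$. Then $x_{it}\le m\varepsilon$ and $\sum_iX_{it}=m\varepsilon t$. By the choice of the groups,

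$$\nu_t(S_i)/D\ge qx_{it}-\delta\varepsilon .$$

Let $\theta=e^{-(1-\delta)\varepsilon}$ and $G(x)=\int_0^xe^{-qy}\,dy$. The factors in (2.1) are nonnegative and $1-y\le e^{-y}$, so

$$f(S_i)\le\sum_{t=1}^N\theta^{t-1}x_{it}e^{-qX_{i,t-1}}\le e^{m\varepsilon}\sum_{t=1}^N\theta^{t-1}\,[G(X_{it})-G(X_{i,t-1})].$$

In the last sum the coefficient of $G(X_{it})$ is $\theta^{t-1}-\theta^t$ for $1\le t<N$ and $\theta^{N-1}$ for $t=N$. These coefficients are nonnegative and $G$ is concave. In the sum over $i$ we may therefore replace each $X_{it}$ by its mean $\varepsilon t$, which gives

$$Z^H\le me^{m\varepsilon}\sum_{t=1}^N\theta^{t-1}\,[G(\varepsilon t)-G(\varepsilon(t-1))]\le\frac{me^{m\varepsilon}\,\varepsilon}{1-e^{-(1+q-\delta)\varepsilon}}.$$

As $\varepsilon,\delta\to0$ the right side tends to $m/(1+q)=m^2/(2m-1)$. Take $\varepsilon$ small, then $k$ and $N$ large, and compare with (2.2). ∎

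**Corollary 2.1.** *For every $m\ge2$, the locally greedy heuristic has the best guarantee of any deterministic one-pass heuristic for (1.1). A number of random bits that is bounded independently of $n$ does not improve this guarantee.*

**Proof.** The heuristic guarantees $m/(2m-1)$ by [7, Theorem 4.2]. A heuristic with $b$ random bits is an average of $2^b$ deterministic ones. ∎

The bound of [7] holds for all symmetric nondecreasing submodular functions $v(S_1,\dots,S_m)$, so it is best possible for that larger class as well. Lists of online algorithms run in parallel were studied for bipartite matching by Pena and Borodin [14].

## 3. The locally greedy heuristic and matroid rank functions

In this section $f=r$ is the rank function of a matroid. The locally greedy heuristic puts each element in a box that does not span it, if there is one. Otherwise we call the element *lost*. The value obtained is the number of elements that are not lost. We compare two ways of settling ties.

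### 3.1. Ties settled by smallest index

Let $Z^{\rm FF}$ be the value of this rule, known as first fit. The inequality in the next theorem follows from the usual greedy covering argument. The new part is that no deterministic heuristic does better. The example has the nested structure of the triangular example of Karp, Vazirani and Vazirani [10], with groups chosen after the fact in place of their hidden ordering.

**Theorem 3.1.** *For matroid rank functions, $Z^{\rm FF}\ge\alpha_mZ$. Conversely, for every $m\ge2$, every $\eta>0$ and every finite list of deterministic one-pass heuristics, there is a matroid on which each of them has $Z^H\le(\alpha_m+\eta)Z$.*

**Proof.** Let $I_i$ be the set of elements that raised the rank of box $i$, and put $z_i=|I_1|+\dots+|I_i|$. Every element outside $I_1\cup\dots\cup I_{i-1}$ is spanned by $I_i$. Hence $Z\le z_{i-1}+m|I_i|$, or $Z-z_i\le q(Z-z_{i-1})$. It follows that $Z^{\rm FF}=z_m\ge\alpha_mZ$.

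For the converse, let the list have $L$ members and let $k$ be a positive integer. Put

$$w_t=m^mq^{t-1}\quad(1\le t\le m+1),\qquad w_t=w_{m+1}\quad(m+1<t\le2m).$$

These numbers are integers. Call the members of $W_t=\{1,\dots,w_t\}$ *slots*. There are $2m$ stages, and stage $B_t$ consists of $k$ groups of size $w_t$. A set is independent if its elements can be assigned to slots so that

(a) each element of $B_t$ goes to a slot of $W_t$;

(b) no slot receives more than $k$ elements;

(c) no slot receives two elements of the same group.

The sets that one slot can receive form a truncated partition matroid. The independent sets are therefore those of a union of matroids, which is a matroid [4].

We claim that the restriction to $B_1\cup\dots\cup B_t$ does not depend on the groups of $B_t$. It suffices to show that, in this restriction, (c) may be ignored for the groups of $B_t$. Take an assignment that satisfies all the other requirements, and consider the elements that it sends to $W_t$. There are at most $kw_t$ of them, and each is allowed in every slot of $W_t$. At most $w_t$ of them come from any one group. For earlier stages this follows from (c), and for stage $t$ from the size of the groups. List these elements group by group and deal them cyclically to the slots of $W_t$. The new assignment satisfies (a)–(c), which proves the claim.

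We may therefore choose the groups of each stage by Proposition 2.1, after the heuristics have placed that stage.

To find $Z$, give box $j$ exactly $w_t/m$ elements of each group of $B_t$ for $t\le m$, together with all of $B_{m+j}$. Since $|W_t-W_{t+1}|=w_t/m$, its elements from stage $t\le m$ fit into $W_t-W_{t+1}$. The remaining ones fit into $W_{m+1}$. Every box is independent, and $Z=mkw_1$.

Let $(S_1,\dots,S_m)$ be the solution of one of the heuristics, and let $a_{it}$ be the number of groups of $B_t$ met by $S_i$. Then $\sum_ia_{it}\le k+m^{L+1}$. Suppose that slot $u$ belongs to exactly the sets $W_1,\dots,W_{\ell(u)}$. It can receive at most $\min\{k,\sum_{t\le\ell(u)}a_{it}\}$ elements of $S_i$. Summing over boxes and slots gives

$$Z^H\le(k+m^{L+1})\sum_u\min\{m,\ell(u)\}=(k+m^{L+1})\sum_{t=1}^mw_t=\Big(1+\frac{m^{L+1}}k\Big)\alpha_mZ .$$

Now take $k$ large. ∎

### 3.2. Ties settled at random

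Suppose that each element goes to a box chosen uniformly among those that do not span it. The following description of this rule is convenient.

*Iteration $t$*

*Step 1.* Draw a box uniformly from $M$, independently of everything else, and call it the *first choice* of $t$. If it does not span $t$, or if all boxes span $t$, put $t$ there.

*Step 2.* Otherwise put $t$ in a box drawn uniformly from those that do not span it.

Let $Z^{\rm R}$ be the value obtained. The idea of the analysis is that lost elements are spanned by every box. Their rank is thus obtained in full, and the loss in Proposition 1.1 applies only after they have been contracted. The lost elements depend on the first choices, so we need an estimate that holds for all possible contractions at once.

**Theorem 3.2.** *For matroid rank functions,*

$$\frac{\mathbb EZ^{\rm R}}{Z}\ge\gamma_m=\frac{1-\sqrt{\ln(em)/(2m)}}{1+q^m}.$$

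*For every $m\ge2$ the guarantee of this heuristic is at most $1/(1+q^m)$. Hence it tends to $e/(e+1)$ as $m\to\infty$.*

**Proof.** Let $T_1,\dots,T_m$ be disjoint independent sets whose union $T$ has $Z$ elements. Let $R_i$ be the set of elements of $T$ with first choice $i$. Let $\mathcal X$ be the family of independent sets $X\subseteq T$ with $|X|\le Z/m$, and put

$$\Phi(X)=\sum_{i\in M}r(R_i\cup X),\qquad X\in\mathcal X .$$

For fixed $X$, apply Proposition 1.1 to the function $A\mapsto r(A\cup X)-|X|$ on $T$. Its optimal value is at least $Z-m|X|$. Writing $\mu(X)=\mathbb E\Phi(X)$, we obtain

$$\mu(X)\ge m|X|+\alpha_m(Z-m|X|)=\alpha_mZ+q^m\,m|X|.\tag{3.1}$$

Put $\Delta=\max_{X\in\mathcal X}[\mu(X)-\Phi(X)]$. Changing one first choice lowers one term of $\Phi(X)$ by at most 1 and raises another by at most 1. Proposition 1.2 and Jensen's inequality therefore give, for $s>0$,

$$\exp(s\,\mathbb E\Delta)\le\sum_{X\in\mathcal X}\mathbb E\exp\big(s[\mu(X)-\Phi(X)]\big)\le|\mathcal X|\exp(s^2Z/8).$$

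Also $m^{-Z/m}|\mathcal X|\le\sum_j\binom Zjm^{-j}\le e^{Z/m}$, so that $\ln|\mathcal X|\le(Z/m)\ln(em)$. With $s=\sqrt{8\ln(em)/m}$ we get

$$\mathbb E\Delta\le Z\sqrt{\ln(em)/(2m)}.\tag{3.2}$$

Now consider any run of the heuristic. Let $\Lambda$ be the set of lost elements of $T$, and let $X$ be a basis of $\Lambda$. The final box $S_i$ spans both $\Lambda$ and $R_i$. Thus $m|X|\le Z^{\rm R}\le Z$, so $X\in\mathcal X$, and moreover $Z^{\rm R}\ge\Phi(X)$. Each set $\Lambda\cap T_j$ is independent, and each element of $T-\Lambda$ raised the rank of a box. Hence

$$m|X|\ge|\Lambda|\ge Z-Z^{\rm R}.$$

Together with (3.1), this gives

$$Z^{\rm R}\ge\alpha_mZ+q^m(Z-Z^{\rm R})-\Delta,$$

that is, $(1+q^m)Z^{\rm R}\ge Z-\Delta$. The first assertion follows from (3.2).

For the second assertion, fix $0<\varepsilon<q^m$ and put $\ell=\lfloor(q^m-\varepsilon)k\rfloor$. The elements are vectors of $\mathbb R^k\times\mathbb R^\ell$. First come $k$ groups of $m$ vectors. Those of group $g$ have the $g$th unit vector as first component, and all the second components are generic. Then come $m$ copies of a basis of $V=\{0\}\times\mathbb R^\ell$. One vector from each group and one copy of this basis form an independent set, so $Z=m(k+\ell)$.

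A set $A$ of early vectors that meets $j$ groups yields $|A|-j$ generic vectors of $V$, by taking differences within groups. It therefore spans $V$ if $|A|-j\ge\ell$. When $A$ is the set of early vectors with first choice $i$, the number $|A|-j$ is a sum of $k$ independent identically distributed terms with mean $1-\alpha_m=q^m$. With probability tending to 1 as $k\to\infty$, every box thus spans $V$ before the late vectors arrive, and then $Z^{\rm R}\le mk$. The guarantee is at most $1/(1+q^m-\varepsilon)$ for every such $\varepsilon$. ∎

**Corollary 3.1.** *For matroid rank functions and $m\ge200$, the locally greedy heuristic with random ties has a larger guarantee than every deterministic one-pass heuristic.*

**Proof.** The inequality $\gamma_m>\alpha_m$ is equivalent to $\sqrt{\ln(em)/(2m)}<q^{2m}$. The left side decreases with $m$ and the right side increases. At $m=200$ the left side is below $0.126$ and the right side is above $0.134$. ∎

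## 4. The stopping heuristic for location functions

Splitting each row of $(c_{kj})$ at its distinct values writes a location function as

$$f(S)=\sum\{w_x: S\cap E_x\ne\emptyset\}.$$

Here each *customer* $x$ has a weight $w_x\ge0$ and a set $E_x$ of elements that serve it. Conversely, every function of this form is a location function. The value of a partition is the weighted sum, over customers, of the number of boxes that meet $E_x$. In particular,

$$Z\le\sum_xw_x\min\{m,|E_x|\}.\tag{4.1}$$

Draw boxes independently and uniformly, and let $C_d$ be the number of distinct boxes among the first $d$ draws. Define

$$\beta_m=\min_\tau\frac{\mathbb EC_\tau}{\mathbb E\tau},$$

where $\tau$ ranges over the stopping rules with $1\le\tau\le m$. For $0\le c\le d\le m$ define $g(c,m)=c-\beta_mm$ and, for $d<m$,

$$g(c,d)=\min\Big\{c-\beta_md,\ \ \frac cm\,g(c,d+1)+\Big(1-\frac cm\Big)g(c+1,d+1)\Big\}.\tag{4.2}$$

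This is the dynamic program for minimizing $\mathbb E(C_\tau-\beta_m\tau)$. Hence $g(1,1)=0$, and so $g(0,0)=0$. Backward induction shows that $g$ is nondecreasing in $c$. Let $\tau^*$ be the first $d\ge1$ with $g(C_d,d)=C_d-\beta_md$.

*The stopping heuristic for location functions*

*Initialization.* All boxes are empty.

*Iteration $t$.* For each customer let $d_x=\min\{m,|E_x\cap\{1,\dots,t\}|\}$. Let $c_x$ be the number of boxes occupied by the first $d_x$ elements of $E_x$ once $t$ has been placed. Place $t$ so as to maximize $\Psi=\sum_xw_x\,g(c_x,d_x)$.

This heuristic is one-pass. Indeed, for $A\subseteq P=\{1,\dots,t\}$, the customers with $\emptyset\ne E_x\cap P\subseteq A$ have total weight $f(P)-f(P-A)$. By Möbius inversion these numbers determine $\Psi$.

Three propositions precede the analysis. The first describes the constant.

**Proposition 4.1.** *We have $m/(2m-1)<(m+1)/(2m)\le\beta_m\le\alpha_m$, with $\beta_m=\alpha_m$ exactly when $m\le3$. Moreover $\beta_m\to1-1/e$.*

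**Proof.** Put $y_d=1-C_d/m$. Then $\mathbb EC_\tau=\mathbb E\sum_{d=0}^{\tau-1}y_d$. The lower bound follows from $y_d\ge1-d/m$, and the upper bound from the rule $\tau=m$.

If $m\le3$, then $y_d\le q<\alpha_m$ for $d\ge1$. So the rule $\tau=m$ minimizes $\mathbb E\sum_{d<\tau}(y_d-\alpha_m)$, with value zero. If $m\ge4$, then $q>\alpha_m$, and stopping one draw early when $C_{m-1}=1$ makes this expectation negative.

Finally, fix $0<b<1-1/e$ and put $Y=\sum_{d<m}(y_d-b)$. The terms are nonincreasing, so $\sum_{d<\tau}(y_d-b)\ge\min\{1-b,Y\}$. We have $Y\ge-m$ and $\mathbb EY=m(\alpha_m-b)\ge m(1-1/e-b)$. One draw affects $Y$ by at most 1, so by Proposition 1.2 the probability that $Y<1$ is exponentially small in $m$. Hence $\mathbb E\min\{1-b,Y\}>0$ for large $m$, and then $\beta_m>b$. ∎

For example, $\beta_2=3/4$ and $\beta_3=19/27$, while $\beta_4=43/63<175/256=\alpha_4$.

**Proposition 4.2.** *If the boxes are drawn independently from any one distribution $p$ on $M$, then $\mathbb EC_m\le m\alpha_m$ and $\mathbb E(C_{\tau^*}-\beta_m\tau^*)\le0$.*

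**Proof.** The first inequality follows by concavity from $\mathbb EC_m=\sum_i[1-(1-p_i)^m]$.

For the second, condition on the *pattern* of the first $d$ draws, meaning the partition of $\{1,\dots,d\}$ into classes of equal draws. Let the classes have sizes $n_1,\dots,n_c$. Choose a permutation $\phi$ of $M$ with probability proportional to $\prod_{k\le c}p_{\phi(k)}^{n_k}$. Then $(\phi(1),\dots,\phi(c))$ has the conditional law of the boxes drawn.

For $k\le c<l$, pair each $\phi$ with the permutation obtained by exchanging $\phi(k)$ and $\phi(l)$. Since $(a^{n_k}-b^{n_k})(a-b)\ge0$ for $a,b\ge0$, we get $\mathbb Ep_{\phi(k)}\ge\mathbb Ep_{\phi(l)}$. Thus $\mathbb E\sum_{k\le c}p_{\phi(k)}\ge c/m$, and the next draw is new with conditional probability at most $1-c/m$.

Before $\tau^*$ the minimum in (4.2) is attained by its second term, and $g$ is nondecreasing in $c$. So $g(C_d,d)$, stopped at $\tau^*$, is a supermartingale with respect to the patterns. It starts at $g(1,1)=0$ and ends at $C_{\tau^*}-\beta_m\tau^*$. ∎

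We next construct instances on which, as seen by a random customer, every heuristic behaves nearly like such a sequence of draws.

Fix positive integers $h$ and $K$, and put $N=m^h$. Take a rooted tree with leaves at level 1 and root at level $N$, in which every node other than a leaf has $K$ children. Node $v$ carries the elements $(v,j)$, $j\in M$. The elements arrive in a fixed order of nondecreasing level.

Each node $u$ other than the root has a permutation $\sigma_u$ of $M$, and these are independent and uniform. Give $(\text{root},j)$ the color $j$, and give $(u,j)$ the color of $(v,\sigma_u(j))$, where $v$ is the parent of $u$. Every node then carries one element of each color. Let $\Sigma_t$ denote the family of all $\sigma_u$ at levels below $t$.

A customer $x$ is an outcome of the following three independent choices, and $w_x$ is its probability.

(a) Choose a leaf $\ell$ uniformly.

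(b) Choose a permutation $\pi$ of $M$ uniformly.

(c) Choose $s$ uniformly from $\{0,\dots,h-1\}$. Cut $\{1,\dots,N\}$ into $m^s$ equal intervals and choose one of them, $J$, uniformly. Cut $J$ into $m$ equal intervals $J_1<\dots<J_m$, and choose levels $t_d\in J_d$ independently and uniformly.

Let $e_d(x)$ be the element at the level $t_d$ ancestor of $\ell$ that has the color of $(\ell,\pi(d))$, where $\ell$ counts as its own ancestor. The elements $e_1(x),\dots,e_m(x)$ have distinct colors and arrive in this order. For fixed $x$, the element $e_d(x)$ is determined by $\Sigma_{t_d}$. The use of an interval of random scale in (c) is a known device; compare the local repetition lemma of [5].

**Proposition 4.3.** *Suppose that, for each $t$, the boxes given to the elements of level $t$ are functions of $\Sigma_t$. Let $b_d$ be the box of $e_d(x)$. When both $\sigma$ and $x$ are random, the law of $(b_1,\dots,b_m)$ is within total variation distance*

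$$\delta=N\sqrt{\frac{m\ln m}{2K}}+\frac m2\sqrt{\frac mh}$$

*of a mixture of laws of the form $p^{\otimes m}$.*

**Proof.** We use the elementary properties of mutual information $I$, measured with natural logarithms. We also use Pinsker's inequality, by which the law of $(X,Y)$ is within total variation distance $\sqrt{I(X;Y)/2}$ of the product of its marginals [2].

Let $a_v\in M^m$ list the boxes of the elements at $v$, and let $U_v$ list these vectors for $v$ and all its ancestors. The entropy of $U_v$ is at most $Nm\ln m$. If $v$ has level $t+1$, the permutations of its children are independent of one another and of $\Sigma_t$. Therefore

$$\sum_{u\text{ child of }v}I(\sigma_u;U_v,\Sigma_t)=\sum_{u\text{ child of }v}I(\sigma_u;U_v\mid\Sigma_t)\le Nm\ln m.\tag{4.3}$$

Let $\ell=v_1,\dots,v_N$ be the path from a leaf to the root, and put $\sigma^\ell=(\sigma_{v_1},\dots,\sigma_{v_{N-1}})$. Both $a_{v_1},\dots,a_{v_t}$ and $\sigma_{v_1},\dots,\sigma_{v_{t-1}}$ are functions of $\Sigma_t$. The chain rule thus gives

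$$I(\sigma^\ell;U_\ell)\le\sum_{t=1}^{N-1}I(\sigma_{v_t};U_{v_{t+1}},\Sigma_t).$$

By (4.3), the average of the right side over the leaves is at most $N^2m\ln m/K$. The vector $(b_1,\dots,b_m)$ is a function of $\sigma^\ell$, $U_\ell$ and the choices (b) and (c). By Pinsker's and Jensen's inequalities, we may treat $\sigma^\ell$ and $U_\ell$ as independent at the cost of the first term of $\delta$.

Do so, and condition on $\ell$ and $U_\ell$. Let $p_t$ be the distribution of the box of a uniformly chosen element at $v_t$. The permutations $\pi_t=\sigma_{v_{t-1}}\cdots\sigma_{v_1}\pi$, $t=1,\dots,N$, are independent and uniform, and $e_d(x)=(v_{t_d},\pi_{t_d}(d))$. Write $p_J$ for the average of $p_t$ over an interval $J$. Given $J$, the law of $(b_1,\dots,b_m)$ is then $p_{J_1}\otimes\dots\otimes p_{J_m}$. Its distance from $p_J^{\otimes m}$ is at most

$$\frac{\sqrt m}2\sum_{d=1}^m\|p_{J_d}-p_J\|_2.\tag{4.4}$$

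Let $Q_s\in[0,1]$ be the average of $\|p_J\|_2^2$ over the $m^s$ intervals of scale $s$. Given $s$, the mean of $m^{-1}\sum_d\|p_{J_d}-p_J\|_2^2$ is $Q_{s+1}-Q_s$. Its mean over $s$ is thus at most $1/h$. By the Cauchy–Schwarz inequality, the mean of (4.4) is at most the second term of $\delta$. ∎

We can make $\delta$ arbitrarily small by choosing first $h$ and then $K$. Let $Z^{\rm S}$ be the value of the stopping heuristic.

**Theorem 4.1.** *For location functions, $Z^{\rm S}\ge\beta_mZ$. For every $m\ge2$, no deterministic one-pass heuristic has a larger guarantee on this class.*

**Proof.** Initially $\Psi=0$. If element $t$ were placed in a uniformly chosen box, then by (4.2) no term of $\Psi$ would decrease in expectation. So the best box does not decrease $\Psi$. At the end, by (4.2) and (4.1),

$$0\le\Psi\le\sum_xw_x(c_x-\beta_md_x)\le Z^{\rm S}-\beta_mZ .$$

For the converse, run a deterministic one-pass heuristic on the tree. Let

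$$E_x=\{e_1(x),\dots,e_{\tau^*}(x)\},$$

where $\tau^*$ is applied to the sequence of boxes that the heuristic gives to $e_1(x),e_2(x),\dots$. This definition is not circular, since the event $\tau^*\ge d$ depends only on placements below level $t_d$. By induction on $t$, both the restriction of $f$ to the first $t$ levels and the placements at those levels are functions of $\Sigma_t$. Thus each $\sigma$ determines an instance, and Proposition 4.3 applies.

The elements of $E_x$ have distinct colors, so the partition into color classes attains (4.1). For each $\sigma$, therefore, $Z$ is the mean of $\tau^*$ over the customers and $Z^H$ is the mean of $C_{\tau^*}$. Since $|C_{\tau^*}-\beta_m\tau^*|\le m$, Propositions 4.2 and 4.3 give

$$\mathbb E_\sigma(Z^H-\beta_mZ)\le2m\delta .$$

As $Z\ge1$, some $\sigma$ yields an instance with $Z^H\le(\beta_m+2m\delta)Z$. ∎

**Theorem 4.2.** *For every $m\ge2$, the best guarantee of a randomized one-pass heuristic is $\alpha_m$, both for location functions and for all nondecreasing submodular functions.*

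**Proof.** Proposition 1.1 attains $\alpha_m$. For the converse, use the tree with $E_x=\{e_1(x),\dots,e_m(x)\}$. The instance now depends only on $\sigma$, and $Z=m$. For each outcome of the heuristic's random choices, its placements at level $t$ are functions of $\Sigma_t$. Propositions 4.2 and 4.3 then give $\mathbb E_\sigma Z^H\le m\alpha_m+m\delta$. Averaging over the heuristic's choices, we find one $\sigma$ for which $\mathbb EZ^H\le(\alpha_m+\delta)Z$. ∎

## 5. Conclusions

The bound $m/(2m-1)$ of [7] is the limit for all deterministic one-pass heuristics with identical boxes. It is not the limit for the matroid partition problem or for the location problem, so the examples of Section 2 necessarily lie outside both classes. For large $m$, randomization raises the best guarantee from about $1/2$ to about $1-1/e$ in general. It adds almost nothing for location functions, and for matroids it raises the guarantee from about $1-1/e$ to at least $e/(e+1)-o(1)$.

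We have not determined the best randomized guarantee for matroids. Nor do we know whether random ties guarantee exactly $1/(1+q^m)$ for every $m$, which would give $4/5$ for two boxes. Finally, Theorem 2.1 shows that a bounded number of random bits is useless, but leaves open how fast that number must grow with $n$ before $m/(2m-1)$ can be exceeded.
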